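# The sign problem in the supersymmetric matrix model of branched polymers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the supersymmetric matrix model of branched polymers has a positive weight once its fermions are integrated out. We treat real polynomial potentials $V$ for which the integral converges. If $V'>0$ on the positive half-line, the weight is positive at weak coupling for every matrix size $N$, and the planar solution is the true limiting spectrum. Near the first branched polymer critical point, of any order, the average sign is exponentially small in $N^2$, and the long tail of the planar eigenvalue distribution is absent from the finite $N$ density. The convergent quartic model is free of a sign problem for all $N$ precisely up to the radius of convergence of the polymer series.

## 1 Introduction

A matrix integral defines an ensemble of random matrices only if its weight is nonnegative. With fermions present this can fail, while the Schwinger–Dyson equations still produce a function that looks like a density of states. The best studied examples are random matrix models of QCD at nonzero chemical potential, where the average sign has been computed and the spectral density can oscillate with an exponentially large amplitude [1]. Han and Stephanov found that the critical point of one such model lies inside the region of maximal sign problem [2]. In a purely bosonic setting, the positivity of Hermitian Pólya ensembles at a fixed matrix size was characterised in [3].

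We address this question for the model of Ambjørn, Makeenko and Zarembo [4], built from the superfields of [5]:

$$
Z=\int dB\,dB^\dagger\,dF\,d\bar F\;\exp\Big[-\frac N\alpha\operatorname{tr}V(B^\dagger B+\bar FF)\Big],\qquad V(x)=x-\sum_{k=2}^d\frac{g_k}{k}x^k. \tag{1.1}
$$

Here $B$ is a complex $N\times N$ matrix and $F$ is its Grassmann partner. **Throughout, $\alpha>0$, $d\ge2$, the $g_k$ are real and $g_d<0$**, so that the integral converges.

The planar resolvent of $B^\dagger B$ was found in [4] to be

$$
G(\lambda)=\frac1{\lambda-x(\lambda)},\qquad xV'(x)=\frac{\alpha\lambda}{\lambda-x}, \tag{1.2}
$$

and its cut $[0,z]$ was identified with the support of the eigenvalues. Suppose that $(xV')'$ has a positive zero, and let $x_c$ be the smallest one. Put $\alpha_c=x_cV'(x_c)$, and let $m\ge2$ be the order of the zero of $xV'-\alpha_c$ at $x_c$. Then $\alpha_c$ is the branched polymer critical point of order $m$. As $\alpha\uparrow\alpha_c$ the endpoint $z$ tends to infinity, which gives the unusual critical eigenvalue distribution of [4]; see also the reviews [6]. Whether this is the spectrum of an actual random matrix does not appear to have been examined.

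Let $P$ be the real, possibly signed, joint density of the eigenvalues of $B^\dagger B$, normalised to total mass one. Let $\rho_N$ be its one-eigenvalue marginal. The average sign is

$$
s_N(\alpha)=\frac1{\int|P|}\le1,
$$

with equality exactly when $P\ge0$. We prove three statements.

**(A) Weak coupling.** *If $V'>0$ on $[0,\infty)$, there is an explicit $\alpha_0>0$ such that $s_N(\alpha)=1$ for all $N$ and all $\alpha\le\alpha_0$. For these $\alpha$, $\rho_N$ converges weakly to a probability measure with resolvent (1.2). Conversely, if $s_N(\alpha)=1$ for some $N\ge2$ and some $\alpha$, then $V'>0$ on $[0,\infty)$.*

**(B) Critical region.** *Suppose that $V$ has a critical point $\alpha_c$ as above, of any order. There are positive constants $\delta,c,C,R$ such that, for $|\alpha-\alpha_c|\le\delta$ and all large $N$,*

$$
e^{-CN^2}\le s_N(\alpha)\le e^{-cN^2},\qquad \int_R^\infty|\rho_N|\le e^{-N}. \tag{1.3}
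$$

**(C) Quartic model.** *Let $V=x-\frac12gx^2$ with $g<0$, and let $h_N$ be the largest zero of the monic Hermite polynomial $He_N$ for the weight $e^{-x^2/2}$. Then $s_N(\alpha)=1$ if and only if $\alpha|g|\,h_N^2\le N$. This holds for every $N$ if and only if $\alpha|g|\le\frac14$.*

Since $R$ is fixed while $z\to\infty$, the critical tail of (1.2) is not a limit of the densities $\rho_N$. Both (A) and (B) apply, for example, to $V=x-x^2/2+x^3/10$, where $m=2$, and to $V=x-x^2/2+x^3/9$, where $m=3$.

Section 2 removes the fermions and exhibits a projective covariance of the model. Sections 3, 4 and 5 prove (A), (B) and (C), and section 6 comments on the results.

## 2 Integration over fermions and projective covariance

Put $t=N/\alpha$. The integrand of (1.1) is $f(B^\dagger B+\bar FF)$, where $f(X)=\det w(X)$ and $w=e^{-tV}$. We shall need other weights too. Call $w$ *admissible* if $w(0)=1$ and $e^xw(x)$ extends from $[0,\infty)$ to a Schwartz function. For $X\ge0$ we then have

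$$
f(X)=\int dS\;\hat f(S)\,e^{-\operatorname{tr}(1+iS)X},
$$

with $\hat f$ a Schwartz function of the Hermitian matrix $S$.

Integrating over one row of $F$ produces $\det(1+iS)$, and integrating over one row of $B$ produces its inverse. This is the Parisi–Sourlas cancellation [7], and it gives $Z=1$. If we integrate out everything except the first $k$ rows $B_k$ of $B$, the remaining weight is $\det(-\partial_X)^kf$ at $X=B_k^\dagger B_k$.

Write $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$. By Harish-Chandra's formula [8], $\det\partial_X$ acts on invariant functions as $\Delta^{-1}(\prod_i\partial_{\lambda_i})\Delta$. Hence

$$
\det(-\partial_X)^kf=\Delta(\lambda)^{-1}\det\big[(-\partial)^k(x^{j-1}w)(\lambda_i)\big]_{i,j=1}^N. \tag{2.1}
$$

For $0\le l<N$, let $p_l$ be the Taylor polynomial of $x^l/w$ at $0$ of order $N-1$. Thus $p_lw=x^l+O(x^N)$. The $p_l$ are related to the monomials by a unitriangular matrix and may replace them in (2.1).

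Now send $N-k$ eigenvalues to zero. Their rows become the derivatives of $p_lw$ at $0$ of orders $k,\dots,N-1$. These vanish for $l<k$ and form a diagonal block for $l\ge k$. Including the Wishart Jacobian $\Delta(x)^2\prod x_j^{N-k}$, we obtain the signed density of the nonzero eigenvalues of $B_k^\dagger B_k$:

$$
P_k[w](x)=c_k\,\Delta(x)\det\big[(-\partial)^k(p_{l-1}w)(x_j)\big]_{j,l=1}^k,\qquad c_k^{-1}=k!\prod_{l<k}(l!)^2. \tag{2.2}
$$

The constant is fixed by $Z=1$, Andréief's identity and the following consequence of integration by parts:

$$
\int_0^\infty x^i(-\partial)^k(p_lw)\,dx=(-1)^l\,i!\,l!\,\delta_{i+l,k-1},\qquad 0\le i,l<k. \tag{2.3}
$$

In particular $P=P_N[e^{-tV}]$. Integrating out variables cannot increase the total variation, so

$$
\int|P_k[w]|\le\int|P_N[w]|. \tag{2.4}
$$

**Projective covariance.** For real $a$ put

$$
y=\frac x{1-ax},\qquad \tilde w(y)=w(x).
$$

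Bol's identity [9] reads

$$
\partial_y^N\big[(1-ax)^{1-N}u\big]=(1-ax)^{N+1}\partial_x^Nu.
$$

We have $P_N[w]=c_N\Delta\prod_i(-\partial_i)^N[\Delta\prod_i w(x_i)]$, while $\Delta(y)=\Delta(x)\prod_i(1-ax_i)^{1-N}$ and $dy=(1-ax)^{-2}dx$. All powers of $1-ax_i$ cancel, and

$$
P_N[\tilde w](y)\,d^Ny=P_N[w](x)\,d^Nx. \tag{2.5}
$$

We use this when $w=e^{-tV}$ and $a<0$, and when $w$ has compact support on which $ax<1$. In both cases $\tilde w$, extended by zero, is admissible.

The marginals with $k<N$ are not covariant, so each value of $a$ gives new information about $P$. For $w=e^{-tV}$ and any real $a$, let $\omega_k$ be the expression (2.2) formed with $\tilde w$, multiplied by $d^ky$. It makes sense for all complex $x_j\ne1/a$. We claim that

$$
\omega_k=Q(x_1,\dots,x_k)\prod_{j=1}^k\frac{x_j^{N-k}\,w(x_j)}{(1-ax_j)^N}\,dx_j, \tag{2.6}
$$

where $Q$ is a polynomial of degree at most $(d+2)k$ in each variable, *however large $N$ is*.

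Indeed, $\tilde p_l$ is $(1-ax)^{1-N}$ times a polynomial in $x$ of degree less than $N$. Each application of $\partial_y=(1-ax)^2\partial_x$ to $\tilde p_l\tilde w$ raises the power of $1-ax$ by one and the degree of the polynomial by at most $d$. For $l<k$, the $k$-th derivative vanishes at $0$ to order at least $N-k$. Therefore

$$
\partial_y^k(\tilde p_l\tilde w)=w\,x^{N-k}(1-ax)^{k+1-N}r_l(x),\qquad \deg r_l<(d+1)k.
$$

Multiplication of the determinant by $\Delta(y)\,d^ky$ gives (2.6).

Let $\gamma$ be a polygonal path from $0$ which avoids $1/a$ and ends in a ray $\arg x=\vartheta$ with $\cos d\vartheta>0$. The integration by parts (2.3), in the variable $y$, is valid along $\gamma$. Hence

$$
\int_{\gamma^k}\omega_k=1. \tag{2.7}
$$

**A comparison inequality.** Let $J$ be a compact real interval. Expansion in Legendre polynomials shows that every polynomial $q$ of degree at most $n$ satisfies

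$$
|q(x)|\le\big[C_J(1+|x|)\big]^{n+1}\int_J|q|,\qquad x\in\mathbb C. \tag{2.8}
$$

Introduce the effective potential

$$
\phi_a(x)=\frac1\alpha\operatorname{Re}V(x)-\log|x|+\log|1-ax|. \tag{2.9}
$$

Let $\gamma$ be a finite union of segments and of rays of the above kind, and let $J\subset(0,\infty)$. Suppose that both avoid $1/a$, and that $\inf_\gamma\phi_a\ge\max_J\phi_a+\eta$. Then

$$
\int_{\gamma^k}|\omega_k|\le\big(C^ke^{-\eta N}\big)^k\int_{J^k}|\omega_k|,\qquad 1\le k\le N. \tag{2.10}
$$

Here $C$ is independent of $k$ and $N$, and is uniform for $\alpha$ in compact subsets of $(0,\infty)$.

To prove this, put $\mu=\inf_\gamma\phi_a$. The one-variable factor in (2.6) has modulus $|x|^{-k}e^{-N\phi_a}$. On $J$ this is at least $C^{-k}e^{-N(\mu-\eta)}$. On $\gamma$ it is at most $e^{-N\mu}(|x|^{-1}e^{\mu-\phi_a})^k$. The function $(1+|x|)^{d+3}|x|^{-1}e^{\mu-\phi_a}$ is bounded and integrable on $\gamma$. By (2.8) with $n=(d+2)k$, moving one integration from $\gamma$ to $J$ therefore costs at most a factor $C^ke^{-\eta N}$. Moving all $k$ gives (2.10).

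## 3 Positivity at weak coupling

Let $L=V'-t^{-1}\partial$, so that $(-\partial)^M(pw)=t^Mw\,L^Mp$. By (2.1), $P$ has the sign of the polynomial

$$
\Theta_M(x_1,\dots,x_k)=\Delta(x)^{-1}\det\big[(L^Mx^{j-1})(x_i)\big]_{i,j=1}^k \tag{3.1}
$$

with $M=k=N$.

The polynomial $L^Mx^j$ has degree $M(d-1)+j$ and a positive leading coefficient. The leading coefficient of (3.1) in $x_k$ is thus a positive multiple of $\Theta_M(x_1,\dots,x_{k-1})$. Sending the variables to infinity one at a time, we find

$$
P\ge0\quad\Longrightarrow\quad(-\partial)^Nw\ge0\ \text{ on }[0,\infty). \tag{3.2}
$$

If $N\ge2$, integrating $N-1$ times from infinity gives $-w'>0$. This proves the converse part of (A).

For the direct part, let

$$
\Theta_{M,k}(x)=\Theta_M(x,\dots,x)=\frac{\operatorname{Wr}(L^M1,\dots,L^Mx^{k-1})}{\prod_{j<k}j!}.
$$

Then $\Theta_{M,0}=\Theta_{0,k}=1$, and $\Theta_{M,k}\sim(V')^{Mk}$ at infinity. Pólya's theorem [10] states that if $\operatorname{Wr}(f_1,\dots,f_k)>0$ on an interval for every $k\le N$, then $\det[f_j(x_i)]/\Delta(x)>0$ for all points of that interval. Consequently

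$$
\Theta_{N,k}>0\ \text{ on }(0,\infty)\ \text{ for all }k\le N\quad\Longrightarrow\quad P\ge0. \tag{3.3}
$$

**A closed recursion.** Up to a nonzero constant, $w^k\Theta_{M,k}$ is the Wronskian of the list $\mathcal S=(1,\dots,x^{M-1},w,\dots,x^{k-1}w)$. Apply Jacobi's identity

$$
\operatorname{Wr}\big(\operatorname{Wr}(\mathcal S,u),\operatorname{Wr}(\mathcal S,v)\big)=\operatorname{Wr}(\mathcal S)\operatorname{Wr}(\mathcal S,u,v)
$$

with $u=x^M$ and $v=x^kw$. Fixing the constant at $x=\infty$, we get

$$
Y_{M,k}:=\frac{\Theta_{M,k}\Theta_{M+1,k+1}}{\Theta_{M+1,k}\Theta_{M,k+1}}=V'+\frac1t\,\partial\log\frac{\Theta_{M+1,k}}{\Theta_{M,k+1}}.
$$

The product of these ratios telescopes to $\Theta_{M,k}=\prod_{i<M,\,j<k}Y_{i,j}$. With $u_{i,j}=Y'_{i,j}/Y_{i,j}$ it follows that

$$
Y_{M,k}=V'+\frac1t\Big(\sum_{j<k}u_{M,j}-\sum_{i<M}u_{i,k}\Big). \tag{3.4}
$$

Each step of (3.4) costs one derivative and gains a factor $1/t$. We control order $N$ steps with weights that blow up at the boundary of a shrinking disc, as in the Nagumo–Walter proof of the Cauchy–Kovalevskaya theorem [11].

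Assume $V'>0$ on $[0,\infty)$. Let $2r$ be the distance from the zeros of $V'$ to $[0,\infty)$. On the closed $r$-neighbourhood of this half-line, let $\kappa>0$ be the minimum of $|V'|$. There we have $|V''/V'|\le A:=(d-1)/r$. Set

$$
\alpha_0=\frac{\kappa}{96A}. \tag{3.5}
$$

Fix $\alpha\le\alpha_0$ and $x_0\ge0$. Put $\epsilon=r/2N$ and $\delta_n(x)=r-n\epsilon-|x-x_0|$. We show by induction on $n=M+k\le2N-2$ that, on the disc $\delta_n>0$, the function $Y_{M,k}$ is holomorphic and

$$
|Y_{M,k}-V'|\le\kappa/2,\qquad |u_{M,k}|\le4A\sqrt{r/\delta_n}. \tag{3.6}
$$

This is clear for $n=0$. Assume it for all levels $l<n$. Cauchy's estimate on a circle of radius $\delta_l/2$ gives

$$
|u'_{i,j}|\le12A\sqrt r\,\delta_l^{-3/2},\qquad i+j=l.
$$

Each level $l<n$ occurs at most twice in (3.4). Comparison with integrals gives

$$
\sum_{l<n}\delta_l^{-1/2}\le\frac{2\sqrt r}\epsilon,\qquad \sum_{l<n}\delta_l^{-3/2}\le\frac2{\epsilon\sqrt{\delta_n}}.
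$$

Since $1/(t\epsilon)=2\alpha/r$ and $A\ge1/r$, we obtain

$$
|Y_{M,k}-V'|\le32A\alpha\le\frac\kappa2,\qquad |Y'_{M,k}-V''|\le\frac{96A\alpha}r\sqrt{\frac r{\delta_n}}\le\kappa A\sqrt{\frac r{\delta_n}}.
$$

Hence $|Y_{M,k}|\ge|V'|/2$ and $|u_{M,k}|\le2A+2A\sqrt{r/\delta_n}$. This completes the induction.

The point $x_0$ lies in all the discs, and $Y_{i,j}(x_0)$ is real. By (3.6) it is positive for $i,j<N$. Thus $\Theta_{N,k}(x_0)>0$ for $k\le N$, and (3.3) gives $P\ge0$.

**The limiting spectrum.** Take $\lambda<0$ and $a=1/\lambda$. By (2.5) the model with weight $\tilde w$ is a probability ensemble, and $\omega_1$ is the law of the squared norm $y$ of one of its rows. The rows are exchangeable, so

$$
\int y\,\omega_1=\int\frac{x}{1-ax}\,\rho_N(x)\,dx=\lambda\big(\lambda G_N(\lambda)-1\big), \tag{3.7}
$$

where $G_N$ is the resolvent of $\rho_N$.

On $(0,\infty)$, the equation $\phi_a'=0$ is exactly the second equation in (1.2). Any root has $xV'\le\alpha$ and so lies in $(0,\alpha/\kappa]$. On that interval $(xV')'\ge V'(1-A\alpha/\kappa)>0$, while $\alpha\lambda/(\lambda-x)$ decreases. As $\phi_a\to+\infty$ at both ends of the half-line, it has a unique minimum $x(\lambda)$.

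Apply (2.10) with $k=1$. Take $\gamma$ to be the half-line with a neighbourhood of $x(\lambda)$ removed, and $J$ a sufficiently short interval around $x(\lambda)$. It shows that $\omega_1$ concentrates at $x(\lambda)$. Since $y$ is bounded, (3.7) gives

$$
G_N(\lambda)\to\frac1{\lambda-x(\lambda)},\qquad\lambda<0.
$$

The limit behaves as $1/\lambda$ at $-\infty$, so no mass escapes and $\rho_N$ converges weakly. This proves (A).

## 4 Critical behaviour and the average sign

We shall find $a$, a path $\gamma$ and a real interval $J$ such that $\phi_a$ is lower on $J$ than anywhere on $\gamma$. Then (2.7) and (2.10) force $\omega_k$ to be very large on $J^k$. For odd $m$ we need $a>0$, so we first show that the weight can be cut off before the pole at $1/a$.

**Confinement.** The following estimates are restricted range inequalities of the kind familiar from weighted approximation [12]. Let $\alpha$ range over a compact neighbourhood of $\alpha_c$ in $(0,\infty)$. Until (4.3), constants $C$ depend only on this neighbourhood and on $V$.

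Choose $\varrho\ge1$ such that $|V'|\ge1+d\alpha/\varrho$ on $|x|=\varrho$, and put $\|p\|=\max_{|x|=\varrho}|p|$. Bernstein's inequality $\|p'\|\le\|p\|\deg p/\varrho$ gives $\|Lp\|\ge\|p\|$ whenever $\deg p\le dN$. We also use the Gelfond–Mahler inequality [13],

$$
\|q_1\|\,\|q_2\|\le2^{\deg(q_1q_2)}\|q_1q_2\|.
$$

Together with (2.8) and the bound $w\ge C^{-N}$ on $[0,1]$, these imply, for all $p,q$ of degree less than $N$,

$$
\int_0^1|q\,\partial^N(pw)|=t^N\int_0^1w\,|q\,L^Np|\ge(N/C)^N\|p\|\,\|q\|. \tag{4.1}
$$

Let $\chi$ be smooth, equal to $1$ for $x\le R$ and to $0$ for $x\ge R+1$, with $|\chi^{(j)}|\le(4N)^j$ for $j\le N$. One obtains it by convolving a step with $N$ normalised boxes of width $1/2N$ and a bump of width $1/2$.

For large $R$ and $x\ge R$, we have $\operatorname{Re}V\ge V(x)/2$ on the unit circle about $x$. Cauchy's estimate gives

$$
|\partial^j(pw)(x)|\le N^j\|p\|(1+x)^Ne^{-tV(x)/2},\qquad j\le N.
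$$

By the Leibniz rule,

$$
\begin{aligned}
\int_R^\infty|q\,\partial^N(p\chi w)|&\le(5N)^N\|p\|\,\|q\|\int_R^\infty\big[(1+x)^2e^{-V/2\alpha}\big]^Ndx\\
&\le(\varepsilon_RN)^N\|p\|\,\|q\|,
\end{aligned} \tag{4.2}
$$

where $\varepsilon_R$ is independent of $N$ and $\alpha$ and tends to $0$ as $R\to\infty$. The same bound holds without $\chi$.

Fix $R>x_c+1$ large. Then (4.1) and (4.2) give

$$
\int_0^\infty|q\,\partial^N(p\chi w)|\le(1+e^{-N})\int_0^\infty|q\,\partial^N(pw)|.
$$

As a function of any one eigenvalue, $P$ has the form $q\,\partial^N(pw)$. This stays true after $w$ is replaced by $\chi w$ in other rows of the determinant. Making the replacement row by row, we conclude that

$$
\int|P_N[\chi w]|\le(1+e^{-N})^N\int|P|\le\frac2{s_N}. \tag{4.3}
$$

The estimate on $\rho_N$ also follows. The biorthogonality (2.3) gives

$$
\rho_N(x)=\frac1N\sum_{l<N}\frac{(-1)^lx^{N-1-l}}{l!\,(N-1-l)!}\,(-\partial)^N(p_lw)(x).
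$$

Cauchy's estimate for the Taylor coefficients of $e^{tV}$ gives $\|p_l\|\le C^N$. By (4.2), $\int_R^\infty|\rho_N|\le(C\varepsilon_R)^N$. This is at most $e^{-N}$ if $R$ was chosen large enough.

For the lower bound on $s_N$, Cauchy's estimate on unit circles gives $\int_0^\infty x^i|\partial^N(x^jw)|\le C^NN!$ for $i,j<N$. Expanding both determinants in $P$, we find

$$
\int|P|\le c_N(N!)^2(C^NN!)^N=C^{N^2}N!\prod_{j<N}\frac{N!}{j!\,(N-1-j)!}\le e^{C'N^2}.
$$

**The contour.** Set $\alpha=\alpha_c$ for the moment and write $\phi=\phi_0$. This function is harmonic away from $0$, and superharmonic on $\mathbb C$ with $\phi(0)=+\infty$. On the positive axis $\phi'=(xV'-\alpha_c)/(\alpha_cx)$. So $\phi$ decreases strictly on $(0,x_c)$, and

$$
\phi(x)=\phi(x_c)+b\operatorname{Re}\big[(x_c-x)^{m+1}\big]+O(|x-x_c|^{m+2}),\qquad b>0. \tag{4.4}
$$

In particular $\phi>\phi(x_c)$ on a short segment

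$$
\Sigma=\{x_c-se^{-2\pi i/(m+1)}:\ 0<s\le s_0\}.
$$

Let $\Omega$ be the component of $\{\phi>\phi(x_c)\}$ which contains $\Sigma$.

We claim that $0\notin\Omega$. Otherwise $\Omega$ contains both $(0,x_c)$ and $\Sigma$. There is then a simple closed polygon in $\Omega\cup\{x_c\}$ which enters $x_c$ along the former and leaves along the latter. Near $x_c$, its interior is one of the two angles between these segments. By (4.4), each angle contains points arbitrarily close to $x_c$ where $\phi<\phi(x_c)$. This contradicts the minimum principle.

Hence $\phi$ is harmonic near $\overline\Omega$, and the maximum principle shows that $\Omega$ is unbounded. On large circles, $\phi-\phi(x_c)$ is a positive multiple of $\cos(d\arg x)+o(1)$, with the error small in $C^1$. So $\Omega$ contains the far part of one of the sectors $\cos(d\arg x)\ge\frac12$. Choose in that sector a ray $\arg x=\vartheta$ with $\sin\vartheta\ne0$.

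Let $\gamma$ consist of $[0,x_c]$, the segment $\Sigma$, and a polygonal path $\gamma'\subset\Omega$ which ends in this ray. We now choose $a$ so that $\inf_\gamma\phi_a=\phi_a(x_c)$, while $\phi_a<\phi_a(x_c)$ just to the right of $x_c$.

*If $m$ is even*, take $a=0$. The first property holds by construction, and the second follows from (4.4).

*If $m$ is odd*, take $a>0$ small, with $a(R+1)<1$ and $1/a\notin\gamma$. The second property holds because $\phi_a'(x_c)=-a/(1-ax_c)<0$.

For the first property, note that $m\ge3$ implies $\operatorname{Re}x\le x_c$ on $[0,x_c]\cup\Sigma$. There $|1-ax|\ge1-ax_c$, and so $\phi_a\ge\phi_a(x_c)$. On $\gamma'$ the difference $\phi-\phi(x_c)$ has a positive minimum and tends to infinity. Moreover, $\log|1-ax|\to0$ uniformly on bounded sets as $a\to0$, and $|1-ax|\ge|\sin\vartheta|$ on the ray. Thus $\phi_a\ge\phi(x_c)>\phi_a(x_c)$ on $\gamma'$ for small $a$.

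In either case there are a compact interval $J\subset(x_c,R)$ and $\eta>0$ with

$$
\inf_\gamma\phi_a\ge\max_J\phi_a+2\eta.
$$

Keep $a$, $\gamma$ and $J$ fixed. Both extrema are continuous in $\alpha$, because $\phi_a\to+\infty$ at the two ends of $\gamma$, locally uniformly in $\alpha$. The gap is therefore at least $\eta$ on some interval $|\alpha-\alpha_c|\le\delta$.

**The upper bound on the sign.** Since $\chi=1$ near $0$ and near $J$, the form $\omega_k$ agrees on $J^k$ with $P_k[\widetilde{\chi w}]\,d^ky$. Applying (2.4), (2.5) and (4.3) in turn gives $\int_{J^k}|\omega_k|\le2/s_N$. Then (2.7) and (2.10) yield

$$
s_N\le2\big(C^ke^{-\eta N}\big)^k,\qquad1\le k\le N. \tag{4.5}
$$

We may assume $\log C\ge\eta$. For large $N$ take $k=\lfloor\eta N/(2\log C)\rfloor$. This gives $s_N\le2e^{-\eta Nk/2}\le e^{-cN^2}$, and (B) is proved.

## 5 Exact threshold for the quartic potential

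Let $V=x+\frac12|g|x^2$. In the variable $\xi=\sqrt{t|g|}\,(x+1/|g|)$, the weight is proportional to $e^{-\xi^2/2}$. The half-line $x>0$ becomes

$$
\xi>\xi_0=\sqrt{N/(\alpha|g|)}.
$$

Recall that $(-\partial_\xi)^N(He_j\,e^{-\xi^2/2})=He_{N+j}\,e^{-\xi^2/2}$. Since $He_N$ changes sign at $h_N$, (3.2) shows that $\xi_0\ge h_N$ is necessary for $P\ge0$.

The same identity shows that $\Theta_{N,k}$ is a positive multiple of the generalised Hermite polynomial

$$
T_k(\xi)=\frac{\operatorname{Wr}(He_N,\dots,He_{N+k-1})}{\prod_{j<k}j!}=\big\langle\det(\xi-H)^k\big\rangle. \tag{5.1}
$$

The average is over $N\times N$ Hermitian matrices with weight $e^{-\operatorname{tr}H^2/2}$, and the second equality is the formula of [14]. By (3.3), sufficiency will follow from

$$
T_k(\xi)>0\qquad\text{for }\xi>h_N,\quad1\le k\le N. \tag{5.2}
$$

The general bound of [15] on real zeros of Hermite Wronskians gives this only for $\xi>h_{N+k-1}$, which would lead to $1/8$ in place of $1/4$ in (C). The asymptotic location of the zeros for fixed $k/N$ was studied in [16]. We need the sharp bound at finite $N$.

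Inequality (5.2) is immediate for $k=1$. For even $k$, (5.1) shows that $T_k>0$ on all of $\mathbb R$. So let $k$ be even with $2\le k\le N-1$, and assume (5.2) for $k-1$. We prove it for $k+1$. Put

$$
f_+=e^{-\xi^2/4}\,\frac{T_{k+1}}{T_k},\qquad f_-=e^{\xi^2/4}\,\frac{T_{k-1}}{T_k},\qquad\sigma=\frac{T_k'}{T_k}.
$$

The function $He_n\,e^{-\xi^2/4}$ is an oscillator eigenfunction of energy $n$. By the Darboux–Crum theorem [17], $f_+$ and $f_-$ solve the Schrödinger equation with potential

$$
\frac{\xi^2}4-\frac12-2\big(\log(e^{-k\xi^2/4}T_k)\big)''
$$

at energies $N+k$ and $N+k-1$ respectively. Therefore

$$
(f_+'f_--f_+f_-')'=-f_+f_-.
$$

Next, the Wronskian of $He_N\,e^{-\xi^2/2}$ and its first $k-1$ derivatives is

$$
\tau_k=(-1)^{k(k-1)/2}\Big(\prod_{j<k}j!\Big)e^{-k\xi^2/2}\,T_k.
$$

Jacobi's identity gives the Toda equation $(\log|\tau_k|)''=\tau_{k+1}\tau_{k-1}/\tau_k^2$, which reads $\sigma'-k=-kf_+f_-$. Combining the two relations and integrating, we find

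$$
f_+'f_--f_+f_-'=\frac\sigma k-\xi. \tag{5.3}
$$

There is no integration constant, because both sides are odd in $\xi$.

It remains to bound $\sigma$. Shifting $H$ by $\xi$ in (5.1) shows that $-\sigma$ is the mean of $\operatorname{tr}H$ in the ensemble reweighted by $\det(\xi-H)^k$. The eigenvalue density of that ensemble is the squared Slater determinant of the subspace

$$
E=\{(x-\xi)^{k/2}p(x):\deg p<N\}\subset L^2(e^{-x^2/2}dx).
$$

So $-\sigma$ is the trace of multiplication by $x$, compressed to $E$.

Let $n=N+k/2$. The space $E$ has codimension $k/2$ in the polynomials of degree less than $n$. The compression of $x$ to this larger space has the zeros of $He_n$ as eigenvalues, and has trace zero. Thus $\sigma$ equals the trace over the orthogonal complement of $E$ in that space, and

$$
\sigma\le\frac k2\,h_n\le k\sqrt{n-1}.
$$

The last inequality holds because the Jacobi matrix has zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$.

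The second and fourth power sums of the zeros of $He_N$ are $N(N-1)$ and $N(N-1)(2N-3)$. Hence $h_N^2\ge2N-3$. Here $N\ge3$, so

$$
n-1\le\tfrac32(N-1)\le2N-3\le h_N^2.
$$

It follows that $\sigma/k\le h_N$, and the right side of (5.3) is negative for $\xi>h_N$. On that half-line the function $f_+/f_-=e^{-\xi^2/2}T_{k+1}/T_{k-1}$ is regular, decreases strictly and tends to zero. It is therefore positive, which proves (5.2).

We have shown that $P\ge0$ if and only if $\alpha|g|h_N^2\le N$. Since $h_N<2\sqrt N$ and $h_N/(2\sqrt N)\to1$ [18], this holds for all $N$ exactly when $\alpha|g|\le1/4$. This proves (C).

The polymer generating function of [4] for this potential is $(1-\sqrt{1-4\alpha g})/(2g)$. The threshold $\alpha g=-1/4$ is thus the mirror image of the polymer singularity $\alpha g=1/4$.

## 6 Discussion

Suppose that $V'>0$ on $[0,\infty)$ and that $V$ has a critical point. The free energy of the model with weight $|P|$,

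$$
\limsup_{N\to\infty}\frac1{N^2}\log\int|P|,
$$

vanishes for $\alpha\le\alpha_0$ and is positive and finite near $\alpha_c$. It is therefore not real analytic on $(0,\alpha_c)$. This transition is invisible in $Z$, which equals one, and in the planar moments, which are analytic on that whole interval. The model loses its probabilistic meaning strictly before the polymers become critical, and no convergent polynomial potential avoids this.

The enumeration of branched polymers in [4] is unaffected, since it concerns formal power series and also covers potentials for which (1.1) diverges. What fails near $\alpha_c$ is the reading of the discontinuity of (1.2) as the limiting eigenvalue density of the convergent integral.

We have not located the transition for a general potential, and the constant (3.5) is not optimal. Nor have we decided whether the first appearance of negative weights coincides with the onset of the $e^{-cN^2}$ decay. Statement (C) determines only the former.

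## References

[1] K. Splittorff and J.J.M. Verbaarschot, hep-lat/0609076 and arXiv:0710.0704; G. Akemann, T. Kanazawa, M.J. Phillips and T. Wettig, arXiv:1012.4461.

[2] J. Han and M.A. Stephanov, *A random matrix study of the QCD sign problem*, arXiv:0805.1939.

[3] Y.-P. Förster, M. Kieburg and H. Kösters, *Polynomial ensembles and Pólya frequency functions*, arXiv:1710.08794.

[4] J. Ambjørn, Y. Makeenko and K. Zarembo, *Supersymmetric matrix models and branched polymers*, cond-mat/9606041.

[5] Y. Makeenko and Hla Win Pe, *Supersymmetric matrix models and the meander problem*, hep-th/9601139.

[6] Y. Makeenko, *Applications of supersymmetric matrix models*, hep-th/9608172; G.W. Semenoff and R.J. Szabo, *Fermionic matrix models*, hep-th/9605140, sec. 7.5.

[7] G. Parisi and N. Sourlas, Phys. Rev. Lett. 43 (1979) 744.

[8] Harish-Chandra, Amer. J. Math. 79 (1957) 87.

[9] G. Bol, Abh. Math. Sem. Univ. Hamburg 16 (1949) 1.

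[10] G. Pólya, Trans. Amer. Math. Soc. 24 (1922) 312; S. Karlin and W.J. Studden, *Tchebycheff Systems* (Interscience, 1966), ch. XI.

[11] W. Walter, Amer. Math. Monthly 92 (1985) 115.

[12] H.N. Mhaskar and E.B. Saff, Constr. Approx. 1 (1985) 71.

[13] K. Mahler, Mathematika 7 (1960) 98.

[14] E. Brézin and S. Hikami, Commun. Math. Phys. 214 (2000) 111.

[15] C. Grosu and C. Grosu, arXiv:2006.15534, Proposition 1.7; M.A. García-Ferrero and D. Gómez-Ullate, Lett. Math. Phys. 105 (2015) 551.

[16] R.J. Buckingham, arXiv:1706.09005; D. Masoero and P. Roffelsen, arXiv:1907.08552.

[17] M.M. Crum, Quart. J. Math. 6 (1955) 121.

[18] G. Szegő, *Orthogonal Polynomials*, 4th ed. (AMS, 1975), sec. 6.32.
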